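# Conditional Rate-Distortion-Perception Trade-Off for $k$-Gram Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical perceptual constraint compares the letter frequencies of a source sequence and its reconstruction, and so ignores the order of the letters. We ask what it costs to compare, in total variation, the frequencies of length-$k$ windows taken every $s$ positions. The source is discrete and memoryless, both terminals have side information, exact reproduction has zero distortion, and $1\ll k\ll n$ for blocklength $n$. When $s+|kH(X)-\log n|\gg\sqrt k$, we give single-letter bounds that depend on the windows only through $\tau=\lim (kH(X)-\log n)^+/s$. In this regime we determine the rate-distortion-perception function exactly for sliding windows, for disjoint windows, and, without side information, for every $s$. For sliding windows, the rate needed for perfect perception jumps from its $k=1$ value to the lossless rate as $k$ crosses $\log n/H(X)$. For a nonuniform source without side information or distortion constraint, we show that this transition has a Gaussian profile.

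## I. Introduction

Learned compressors are judged by the realism of their output as well as by its distortion. Blau and Michaeli [1] formalized the resulting trade-off by constraining the distribution of the reconstruction; see [2] for a survey. Niu, Gündüz, Bai, and Han [3] added side information and considered two constraints in total variation. The *strong* constraint compares the laws of the source and reconstruction blocks. The weaker *empirical* constraint compares the types of the two realized sequences. They motivate the strong constraint by natural language, where word order matters.

Order can also be brought into the empirical constraint, by counting strings of $k$ consecutive letters. One minus the resulting total variation is the clipped $k$-gram precision used in the BLEU score [4]. This suggests a question: *what rate is needed when the empirical constraint of [3] is imposed on $k$-grams?*

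Existing coding theorems do not answer it. Those of [5]–[8] constrain the law of the reconstruction, or compare its first-order type with the source distribution. The algorithmic critics of [9] inspect realizations, but do not see the source sequence. Wasserstein distortion [10] does compare local statistics of the two sequences, and is analyzed there in a regime where the rate vanishes. Long windows behave differently. Once most windows occur only once, their histogram is specific to the source realization, and the reconstruction has to be assembled from pieces of that realization.

We find the cost of this requirement for memoryless sources, outside a narrow critical zone of window parameters. Our codes time-share exact copying, ordinary quantization, and a *rearrangement* of the source's own windows. Rearrangement costs $\tau$ bits per symbol beyond the conditional mutual information, and uses test channels with $H(Y|X,Z)\ge\tau$. We prove these codes optimal for sliding windows, for disjoint windows, and for all strides when there is no side information. One consequence is that the ordering in [3] reverses. For $\tau>0$, perfect empirical perception costs more than perfect strong perception does with unlimited common randomness, unless both require the lossless rate.

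The closest work outside perception theory concerns unordered data. Varshney and Goyal [11] study source coding of multisets. For a uniform source, the expression for $\tau$ appears as the capacity of the shuffling channel [12] and as the rate of codes reconstructible from overlapping substrings [13]. Exact assembly of a random sequence from its substrings has a threshold governed by Rényi entropy [14], and [15] studies the reordering of fragments with the help of a reference. In our problem a rate-limited encoder must preserve the unordered windows and also meet a position-by-position distortion constraint. We borrow the description of sequences with given windows as Eulerian trails from sequencing by hybridization [16].

## II. Problem Setup and Main Result

Let $(X_i,Z_i)$ be i.i.d. with law $P_{XZ}$ on finite alphabets, where $|\mathcal X|\ge2$ and $P=P_X$ has full support. We write $H=H(X)$, and $P(w)$ for the product probability of a string $w$. Logarithms are binary, $\hat P$ denotes a type, and $a\ll b$ means $a=o(b)$. The distortion $D:\mathcal X^2\to[0,d_{max}]$ satisfies $D(x,x)=0$ and is averaged over positions.

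**Definition 1.** A code consists of an encoder $M=f_n(X^n,Z^n,K)\in\mathcal M$ and a decoder $Y^n=g_n(M,Z^n,K)\in\mathcal X^n$, both possibly stochastic. The common randomness $K$ is independent of $(X^n,Z^n)$ and is not limited.

The window length $k$ and the stride $s$ depend on $n$, with $1\le s\le k$ and $1\ll k\ll n$.

**Definition 2.** For $1\le j\le N=\lfloor (n-k)/s\rfloor+1$, window $j$ occupies positions $(j-1)s+1,\dots,(j-1)s+k$. Let $\hat P^{k,s}_{x^n}$ be the empirical distribution of the $N$ windows of $x^n$, and let
$$\pi(x^n,y^n)=d_{\rm TV}\big(\hat P^{k,s}_{x^n},\hat P^{k,s}_{y^n}\big).$$
The windows are *sliding* if $s=1$ and *disjoint* if $s=k$.

**Definition 3 (Achievability).** Let $\Delta\ge0$ and $\Pi\in[0,1]$. The tuple $(R,\Delta,\Pi)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code satisfies
$$\tfrac1n\log|\mathcal M|\le R+\epsilon,\qquad \mathbb E D(X^n,Y^n)\le\Delta+\epsilon,\qquad \mathbb E\pi(X^n,Y^n)\le\Pi+\epsilon .$$
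The least such $R$ is $R^{(w)}(\Delta,\Pi)$.

**Definition 4.** The windows are *noncritical* if
$$\frac{s+|kH-\log n|}{\sqrt k}\to\infty\qquad\text{and}\qquad \tau=\lim_{n\to\infty}\frac{(kH-\log n)^+}{s}\in[0,\infty]\ \text{ exists.}$$

The first condition always holds for disjoint windows. For sliding windows it requires $|k-\log n/H|\gg\sqrt{\log n}$.

**Definition 5.** Let $\underline R_\tau(\Delta,\Pi)$ be the minimum of
$$aH(X|Z)+b\,\big[I(X;Y_1|Z)+\tau\big]+c\,I(X;Y_2|Z)\tag{1}$$
over weights $a,b,c\ge0$ with sum one and channels $P_{Y_1|XZ},P_{Y_2|XZ}$ such that
$$c\le\Pi,\qquad P_{Y_1}=P_X,\qquad b\,\mathbb ED(X,Y_1)+c\,\mathbb ED(X,Y_2)\le\Delta .$$
Let $\overline R_\tau(\Delta,\Pi)$ be the same minimum under the further constraint
$$H(Y_1|X,Z)\ge\tau.\tag{2}$$
When $b=0$, all terms and constraints involving $Y_1$ are omitted.

The next two theorems are proved in Sec. IV and Sec. V.

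**Theorem II.1.** For noncritical windows, $R^{(w)}\le\overline R_\tau$, and deterministic codes achieve this bound.

**Theorem II.2.** For noncritical windows, $R^{(w)}\ge\underline R_\tau$. If moreover $s=k$, then $R^{(w)}\ge\overline R_\tau$.

The two bounds often coincide.

**Lemma 1.** $\underline R_\tau=\overline R_\tau$ if $\tau=0$, if $\tau\ge H(X|Z)$, or if $Z$ is independent of $X$.

*Proof.* For $\tau=0$, constraint (2) is void. Whenever $I(X;Y_1|Z)+\tau\ge H(X|Z)$, the weight $b$ can be moved to $a$ at no loss, which settles the second case. In the third case, replace $P_{Y_1|XZ}$ by $P_{Y_1|X}$. This does not increase (1), and gives $H(Y_1|X,Z)=H-I(X;Y_1)$. If (2) now fails, then $I(X;Y_1)+\tau>H$, and we again move $b$ to $a$. ∎

Let $R_{X|Z}(\Delta)$ be the conditional rate-distortion function [17]. Let $R^{(e)}(\Delta,0)$ be the minimum of $I(X;Y|Z)$ subject to $P_Y=P_X$ and $\mathbb ED(X,Y)\le\Delta$. This is the rate for $k=1$ and $\Pi=0$ in [3].

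**Theorem II.3.** Suppose that the windows are noncritical, and that $s=1$, or $s=k$, or $Z$ is independent of $X$. Then
$$R^{(w)}(\Delta,\Pi)=\overline R_\tau(\Delta,\Pi).$$
In particular, for $s=1$ and $(kH-\log n)/\sqrt k\to-\infty$,
$$R^{(w)}(\Delta,\Pi)=\min_{(1-\Pi)\Delta_1+\Pi\Delta_2\le\Delta}\big[(1-\Pi)R^{(e)}(\Delta_1,0)+\Pi R_{X|Z}(\Delta_2)\big].$$
For $s=1$ and $(kH-\log n)/\sqrt k\to+\infty$,
$$R^{(w)}(\Delta,\Pi)=(1-\Pi)H(X|Z)+\Pi R_{X|Z}(\Delta/\Pi),$$
where the last term is zero if $\Pi=0$.

*Proof.* For $s=1$, noncriticality forces $\tau\in\{0,\infty\}$. The first claim therefore follows from Theorems II.1 and II.2 and Lemma 1. Since $I(X;Y|Z)$ is convex in the channel, weight can be moved from $a$ and $b$ to $c$ until $c=\Pi$. For $\tau=0$ the weight $a$ can likewise be merged into $b$. For $\tau=\infty$ we have $b=0$. ∎

With unlimited common randomness, the strong constraint $P_{Y^n}=P_{X^n}$ costs $R^{(e)}(\Delta,0)$ [8, Cor. 12]. At $\Pi=0$, expression (1) is at least $R^{(e)}(\Delta,0)+b\tau$ by convexity, and equals $H(X|Z)$ if $b=0$. So for $\tau>0$ the window constraint is strictly more expensive whenever $R^{(e)}(\Delta,0)<H(X|Z)$.

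In the following examples $X$ is a uniform bit, $D$ is the Hamming distortion, and $H_2$ is the binary entropy function.

*Example 1.* Take constant $Z$, noncritical windows of any stride, and $0<\tau<1$. Minimizing $1-b\,[H_2(\min\{\Delta/b,1/2\})-\tau]$ over $b$ gives
$$R^{(w)}(\Delta,0)=\begin{cases}1+\Delta\log(2^\tau-1),&0\le\Delta\le1-2^{-\tau},\\ 1-H_2(\Delta)+\tau,&1-2^{-\tau}\le\Delta\le1/2.\end{cases}$$

*Example 2.* Constraint (2) can be active. Let $Z$ be $X$ observed through a binary symmetric channel with crossover probability $p<1/2$. Take $s=k$ and $0<\tau<H_2(p)$. The choice $Y_1=Z$ gives $\underline R_\tau(p,0)=\tau$. However, $\overline R_\tau(\Delta,0)=\tau$ requires $b=1$, $I(X;Y_1|Z)=0$, and $H(Y_1|Z)\ge\tau$. By Fano's inequality, $\Pr\{Y_1\ne Z\}\ge H_2^{-1}(\tau)$, and a symmetric channel from $Z$ attains equality. Hence $R^{(w)}(\Delta,0)=\tau$ if and only if $\Delta\ge p+(1-2p)H_2^{-1}(\tau)$.

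## III. Preliminary Results

We use the standard bounds of the method of types [18] and the following two properties.

*Property 1 (matching).* The number $N(1-\pi(x^n,y^n))$ is the size of a largest matching of windows of $x^n$ to equal windows of $y^n$. Consequently, if codes are concatenated on a fixed number of segments starting at window boundaries, then $\pi$ is at most the weighted average of its values on the segments, plus $O(k/n)$. Passing to a segment of length $\Theta(n)$ changes $\log n$ by $O(1)$, which affects neither noncriticality nor $\tau$. Thus time-sharing is allowed.

*Property 2 (regular strings).* Given $\sqrt k\ll r\le k$, put $\gamma=(r\sqrt k)^{1/2}$, so that $\sqrt k\ll\gamma\ll r$. A string $v$ of length at most $k$ is *typical* if the count of each letter $x$ is within $\gamma$ of $|v|P(x)$. In that case $P(v)=2^{-|v|H+O(\gamma)}$. A $k$-string $uv$ with $|v|=r$ is *regular* if $u$ and $v$ are typical. By Chebyshev's inequality, an i.i.d. $k$-string is regular with probability $1-o(1)$. All regular $w$ satisfy
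$$nP(w)\le2^{-g},\qquad g=kH-\log n-O(\gamma).\tag{3}$$

**Lemma 2 (blowing-up lemma [19]).** Let $T$ consist of $s$ independent symbols, and let $p=\Pr\{T\in G\}>0$. For every $\rho>0$, the Hamming distance from $T$ to $G$ exceeds $s\rho+\sqrt{(s/2)\ln(1/p)}$ with probability at most $e^{-2s\rho^2}$.

The next lemma is used in both directions of the coding theorem. For a distribution $V$ on $\mathcal X\times(\mathcal X\times\mathcal Z)$, let $h(V)$ be the conditional entropy of the first coordinate given the other two.

**Lemma 3.** Let $1\le r\le k$, and let $\mathcal W\subseteq\mathcal X^k$ satisfy $nP(w)\le2^{-g}$ for all $w\in\mathcal W$. With probability at least $1-2^{-k}$, the sequence $X^n$ is *spread* in the following sense. For all $u\in\mathcal X^{k-r}$, all $t\in(\mathcal X\times\mathcal Z)^r$, and all joint types $V$, at most
$$6\cdot2^{rh(V)-g}+Ck^2$$
positions of $X^n$ begin a string $uv\in\mathcal W$ with $\hat P_{v,t}=V$. The constant $C$ depends only on the alphabets.

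*Proof.* Fix $u,t,V$. At most $2^{rh(V)}$ strings $v$ qualify. Split the starting positions by their residue modulo $k$. Within one class the substrings are independent, so the count is binomial with mean at most $\mu=2^{rh(V)-g}/k$. By the Chernoff bound, such a variable reaches any $x\ge6\mu$ with probability at most $2^{-x}$. Take $x=6\mu+Ck$, and apply the union bound over the $2^{O(k)}$ choices of class, $u$, $t$, and $V$. ∎

Call $w\in\mathcal X^k$ *common* if $nP(w)\ge k^2$. Let $q_n$ be the probability that an i.i.d. $k$-string is not common.

**Lemma 4.** If $X^n$ and $Y^n$ are each i.i.d. $P$, with any joint law, and $n\ge2k$, then $\mathbb E\pi(X^n,Y^n)\le q_n+\sqrt{6/k}$.

*Proof.* Each window overlaps at most $3k/s$ windows, and $N\ge n/(2s)$. So $\hat P^{k,s}_{X^n}(w)$ has mean $P(w)$ and variance at most $6kP(w)/n$, and the same holds for $Y^n$. Hence $\frac12\mathbb E|\hat P^{k,s}_{X^n}(w)-\hat P^{k,s}_{Y^n}(w)|$ is at most $P(w)$ for every $w$, and at most $P(w)\sqrt{6/k}$ for common $w$. Sum over $w$. ∎

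## IV. Achievability

*Proof of Theorem II.1.* We time-share with weights $a,b,c$. The first segment is coded almost losslessly at rate $H(X|Z)$. The third uses a conditional rate-distortion code [17] of rate $I(X;Y_2|Z)$. If $\tau\ge H$, we may take $b=0$. It remains to treat the second segment. We therefore assume
$$\tau<H,\qquad P_Y=P,\qquad h_0:=H(Y|X,Z)\ge\tau,$$
and show that $(I(X;Y|Z)+\tau,\ \mathbb ED(X,Y),\ 0)$ is achievable.

For a sequence $\epsilon_n\to0$, call $y^n$ *admissible* for $(x^n,z^n)$ if $\pi(x^n,y^n)\le\epsilon_n$ and $d_{\rm TV}(\hat P_{x^n,y^n,z^n},P_{XYZ})\le\epsilon_n$. We will construct an auxiliary channel $Q(y^n|x^n,z^n)$ whose output $\tilde Y^n$ satisfies, for a suitable $\epsilon_n$ and with probability $1-o(1)$,
$$\tilde Y^n\text{ is admissible}\quad\text{and}\quad Q(\tilde Y^n|X^n,Z^n)\le2^{-n(h_0-\tau)+o(n)}.\tag{4}$$
We first show that (4) yields a code.

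*Encoder and decoder.* For each $z^n$, at most $2^{nH(Y|Z)+o(n)}$ sequences $y^n$ have a joint type with $z^n$ within $\epsilon_n$ of $P_{YZ}$. Draw $\lfloor2^{n(I(X;Y|Z)+\tau+\epsilon)}\rfloor$ codewords independently and uniformly from them, or arbitrarily if there are none. The encoder sends the index of an admissible codeword if one exists, and the decoder outputs the indexed codeword.

*Analysis.* Outside a set of pairs $(x^n,z^n)$ of vanishing probability, (4) has conditional probability at least $1/2$. Each such pair has at least $2^{n(h_0-\tau)-o(n)}$ admissible sequences. Since $H(Y|Z)-h_0=I(X;Y|Z)$, each codeword is admissible with probability at least $2^{-n(I(X;Y|Z)+\tau)-o(n)}$. Encoding thus fails with vanishing probability, and the same is true for some fixed codebook. As $D$ and $\pi$ are bounded, this code meets the constraints.

To construct $Q$ we may pass to subsequences, on which $(\log n-kH)/\sqrt k$ either tends to $+\infty$ or is bounded above.

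In the first case $\tau=0$, and $q_n\to0$ by Chebyshev's inequality. The memoryless channel $P_{Y|XZ}$ then satisfies (4), by Lemma 4 and the law of large numbers.

In the second case $|kH-\log n|=O(\sqrt k+s)$, because $\tau$ is finite. Noncriticality then gives
$$s\gg\sqrt k,\qquad kH-\log n=s\tau+o(s).$$
We use Property 2 with $r=s$, so that $g=s\tau+o(s)$.

*The graph.* Let $m=s\lfloor n/(2s)\rfloor$, and call positions $1,\dots,m$ and $m+1,\dots,2m$ the two halves. Each half of $\tilde Y^n$ is built from the windows of the *other* half of $X^n$, with independent auxiliary randomness. We describe the construction of one half.

Read the other half of $X^n$ cyclically, so that it has $m/s$ windows, of which fewer than $k/s$ wrap around. Regard each window as a directed edge from its first $k-s$ symbols to its last $k-s$ symbols. When $s=k$ there is a single vertex. The edges form a closed walk, so every vertex has equal in-degree and out-degree.

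With probability $1-o(1)$, only $o(n/s)$ edges are irregular, and that half of $X^n$ is spread with $\mathcal W$ the set of regular strings. Condition on such a realization. All estimates below are uniform over these realizations. Since $\log k\ll s$, for all $u,t,V$,
$$\#\{\text{regular edges }uv:\hat P_{v,t}=V\}\le2^{s(h(V)-\tau)^++o(s)}.\tag{5}$$
Choosing $t$ with first component $v$ shows that each regular string labels at most $2^{o(s)}$ edges.

Let $\nu\le2^{(k-s)H+o(s)}$ be the number of typical strings of length $k-s$, and put
$$L=\frac{n}{k^2\nu}\ge2^{s(H-\tau)-o(s)}.$$
Since $\tau<H$, we have $L\to\infty$, and so $\nu\le n/k^2$ for large $n$.

*Fitting edges.* Say that an edge $uv$ *$\delta$-fits* $t\in(\mathcal X\times\mathcal Z)^s$ if $d_{\rm TV}(\hat P_{v,t},P_{YXZ})\le\delta$. Let $T$ consist of $s$ i.i.d. pairs with law $P_{XZ}$.

**Claim.** There are $\delta=o(1)$ and $\Lambda=2^{s(h_0-\tau)-o(s)}$ with the following property. For every set $S$ of at least $L$ regular edges leaving one vertex, at least $\Lambda$ edges of $S$ $\delta$-fit $T$ with probability $1-o(1)$, uniformly in $S$.

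To prove this, round $P_{XZ|Y}$ to a conditional type without enlarging its support. The method of types then gives $\delta_0=o(1)$ such that every regular edge $\delta_0$-fits $T$ with probability at least
$$2^{-sI(Y;X,Z)-o(s)}=2^{-s(H-h_0)-o(s)}.$$
Let $F(t)$ count the edges of $S$ that $\delta_0$-fit $t$. Then $\mathbb EF(T)\ge2\Lambda$ for some $\Lambda=2^{s(h_0-\tau)-o(s)}$ not depending on $S$. On the other hand, summing (5) over types and using $h_0\ge\tau$ gives $\max_tF(t)\le2^{s(h_0-\tau)+o(s)}$. Thus $G=\{t:F(t)\ge\Lambda\}$ has probability at least $\Lambda/\max F\ge2^{-o(s)}$.

By Lemma 2 with $\rho=s^{-1/4}$, with probability $1-o(1)$ the string $T$ lies within Hamming distance $o(s)$ of some $t\in G$. Every edge that $\delta_0$-fits this $t$ also $(\delta_0+o(1))$-fits $T$. This proves the claim.

*The walk.* We write the half from left to right, using each edge at most once.

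1. To start a trail, take the lexicographically first typical vertex $u$ with an unused outgoing edge. Skip to the first unwritten position at which a window begins, and write $u$.
2. At the current vertex $u$, let $S$ be the set of unused regular outgoing edges. Let $T$ be the pairs $(X_i,Z_i)$ at the next $s$ positions. The step is *rich* if $|S|\ge L$. It is *successful* if, in addition, at least $\Lambda$ edges of $S$ $\delta$-fit $T$.
3. In a successful step, choose one of these fitting edges uniformly. Otherwise take the lexicographically first unused outgoing edge. For the chosen edge $uv$, write $v$ and move to the endpoint of the edge. Return to 2, or to 1 if the endpoint has no unused outgoing edge.

We stop when no trail can be started or fewer than $2k$ positions of the half remain. All positions left unwritten receive a fixed letter.

Because in-degrees equal out-degrees, a trail can get stuck only at its starting vertex. The unused edges are then balanced again, and that vertex is exhausted. So there are at most $\nu$ trails, and starting them takes at most $k\nu=o(n)$ positions. If no trail can be started, all regular edges have been used. Under either stopping rule, the walk therefore makes $m/s-o(n/s)$ steps.

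Each step completes a window of $\tilde Y^n$ equal to the edge just used. The two halves draw on disjoint sets of source windows, so Property 1 gives $\pi(X^n,\tilde Y^n)=o(1)$.

A step that is not rich uses either an irregular edge or one of the last $L$ regular edges leaving a typical vertex. There are at most $o(n/s)+\nu L=o(n/s)$ such steps. In a rich step, $T$ has not been examined before and lies outside the half that defines the graph. It is therefore independent of the graph and of the walk so far, and by the claim the step succeeds with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ the successful steps of the two halves cover $n-o(n)$ positions. In that event $\tilde Y^n$ is admissible, if $\epsilon_n\to0$ slowly enough.

Finally, edges with equal labels are interchangeable. Given $(x^n,z^n)$, the state of the walk is thus determined by what has been written, and $Q$ is the product of the probabilities of the chosen labels. Each successful step contributes a factor of at most $2^{o(s)}/\Lambda$. There are $n/s-o(n/s)$ of them, which gives (4). ∎

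## V. Converse

The converse rests on the observation that the matched windows of $Y^n$ form a dictionary for describing $X^n$.

Let $r\le k$ be a multiple of $s$ with $r\gg\log k$. Let $\mathcal W$ and $g$ be as in Lemma 3, with $g^+/r\to\theta\in[0,\infty]$. Given a code, fix a largest matching as in Property 1, and discard the pairs whose string is not in $\mathcal W$. Let $\xi_j$ and $\eta_j$ indicate that window $j$ of $X^n$, respectively $Y^n$, belongs to a remaining pair.

*Chunk* $j$ consists of the last $r$ positions of window $j$. Let $V_j$ be the joint type of $(X^n,Y^n,Z^n)$ on this chunk, so that $h(V_j)=H_{V_j}(X|Y,Z)$. Let $J$ be an independent uniform index in $\{1,\dots,N\}$. We use the convention $\infty\cdot0=0$.

**Lemma 5.** Every sequence of codes satisfies
$$\tfrac1n\log|\mathcal M|\ge H(X|Z)-\mathbb E\big(h(V_J)-\theta\xi_J\big)^+-o(1).$$

*Proof.* First,
$$\log|\mathcal M|\ge I(X^n;M,K|Z^n)\ge nH(X|Z)-H(X^n|Y^n,Z^n).$$
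Fix a residue class $\mathcal J$ of window indices modulo $r/s$. Its chunks are disjoint and consecutive, and cover all but $O(k)$ positions. Let $U$ consist of:

- the indicator that $X^n$ is spread;
- the symbols of $X^n$ outside these chunks;
- the pairs $(\xi_j,V_j)$ for $j\in\mathcal J$;
- the *unordered* set of indices of the windows of $Y^n$ matched to source windows $j\in\mathcal J$ with $\xi_j=1$.

The last item is a subset of $\{1,\dots,n\}$ of size at most $n/r$, so it takes at most $(er)^{n/r}$ values. Hence $H(U)=O(k+(n/r)\log r)=o(n)$.

Fix a value of $(Y^n,Z^n,U)$ for which $X^n$ is spread. The last item of $U$ and $Y^n$ determine a list of strings in $\mathcal W$, all of which occur in one spread sequence. Every source window $j\in\mathcal J$ with $\xi_j=1$ is on this list.

Count the possible $x^n$ by revealing the chunks from left to right. Chunk $j$ has at most $2^{rh(V_j)}$ possible values. If $\xi_j=1$, the first $k-r$ symbols $u$ of window $j$ are already known. Spreadness, with $t$ equal to $(Y^n,Z^n)$ on the chunk, then leaves at most $6\cdot2^{rh(V_j)-g}+Ck^2$ values. In all cases the number of values is at most $2^{r(h(V_j)-\theta\xi_j)^++o(r)}$, uniformly. Since $X^n$ is spread with probability $1-o(1)$,
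$$H(X^n|Y^n,Z^n)\le r\sum_{j\in\mathcal J}\mathbb E\big(h(V_j)-\theta\xi_j\big)^++o(n).$$
Average over the $r/s$ classes and use $sN\le n$. ∎

*Proof of Theorem II.2.* Let $(R,\Delta,\Pi)$ be achievable, and take codes that meet the three constraints up to $o(1)$. Pass to a subsequence on which either $s\gg\sqrt k$ or $s=O(\sqrt k)$.

In the first case take $r=s$. In the second, noncriticality gives $|kH-\log n|\gg\sqrt k$ and $\tau\in\{0,\infty\}$. We then take a multiple $r$ of $s$ with $\sqrt k\ll r\ll\min\{k,|kH-\log n|\}$. Let $\mathcal W$ be the set of regular strings. In both cases (3) gives $\theta=\tau$.

By compactness, $(V_J,\xi_J,\eta_J)$ converges in law to some $(V,\xi,\eta)$ along a further subsequence. The limit has the following properties.

- $V_{XZ}=P_{XZ}$ almost surely, since $r\to\infty$ and $J$ is independent of the source.
- $V_Y=P$ on $\{\eta=1\}$, by regularity.
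- $\mathbb E\xi=\mathbb E\eta\ge1-\Pi$, since the expected fraction of irregular source windows vanishes.
- $\mathbb E[\mathbb E_VD(X,Y)]\le\Delta$, since each position lies in at most $r/s$ chunks and $sN/n\to1$.

Lemma 5 gives
$$R\ge\mathbb E\big[H(X|Z)-(h(V)-\tau\xi)^+\big].\tag{6}$$

Let $A_0=\{\xi=1,\ h(V)\le\tau\}$, $a=\Pr(A_0)$, and $b=(1-\Pi-a)^+$. Both $\{\xi=1\}\setminus A_0$ and $\{\eta=1\}\setminus A_0$ have probability at least $b$. Enlarging the probability space if needed, choose $A_1\subseteq\{\eta=1\}\setminus A_0$ of probability $b$. The remaining event $A_2$ has probability $c=1-a-b\le\Pi$.

The integrand of (6) equals $H(X|Z)$ on $A_0$ and $I_V(X;Y|Z)+\tau\xi$ elsewhere. For $i=1,2$ with $\Pr(A_i)>0$, let $(X,Y_i,Z)$ have law $\mathbb E[V|A_i]$. These laws satisfy the constraints defining $\underline R_\tau$. By convexity of $I(X;Y|Z)$ in the channel, the right side of (6) is at least (1). Hence $R\ge\underline R_\tau(\Delta,\Pi)$.

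Now let $s=k$, so that $r=k$. We must verify (2), and may assume $\tau>0$. Fix $0<\tau'<\tau$. Given $(X^n,Z^n)$ on window $j$, at most $2^{k\tau'+o(k)}$ strings have empirical conditional entropy below $\tau'$ relative to these symbols. The other source windows are independent of window $j$. By (3), the probability that one of them is such a string and is regular is at most $2^{k\tau'+o(k)-g}\to0$.

If $\eta_J=1$, window $J$ of $Y^n$ is matched either to source window $J$ or to another regular source window. So, with probability $1-o(1)$,
$$\eta_J=0,\quad\text{or}\quad\big(\xi_J=1\text{ and }h(V_J)=0\big),\quad\text{or}\quad H_{V_J}(Y|X,Z)\ge\tau'.$$
This condition defines a closed set, so it holds almost surely in the limit. Its first two alternatives are excluded on $A_1$. Letting $\tau'\uparrow\tau$ gives $H_V(Y|X,Z)\ge\tau$ on $A_1$, and concavity of conditional entropy yields (2). ∎

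## VI. Unconstrained Distortion and Perception

For $\Pi=1$, both bounds reduce to $R_{X|Z}(\Delta)$. For $\Delta=d_{max}$, we may take $Y_1$ and $Y_2$ independent of $(X,Z)$, and the bounds again agree. Thus, for noncritical windows of any stride,
$$R^{(w)}(d_{max},\Pi)=(1-\Pi)\min\{\tau,H(X|Z)\}.$$
Side information does not reduce this rate until $H(X|Z)$ falls below $\tau$.

For sliding windows the formula jumps from $0$ to $(1-\Pi)H(X|Z)$. Without side information we can describe the transition itself. Let $\Phi$ be the standard normal distribution function.

**Theorem VI.1.** Let $Z$ be constant, $s=1$, and $\sigma^2=\operatorname{Var}(\log P(X))>0$. If $(kH-\log n)/(\sigma\sqrt k)\to\beta\in\mathbb R$, then
$$R^{(w)}(d_{max},\Pi)=H\cdot\big(\Phi(\beta)-\Pi\big)^+.$$

*Proof.* For the converse, apply Lemma 5 with $r=\lceil k^{1/4}\rceil$, $g=k^{1/3}$, and $\mathcal W=\{w:nP(w)\le2^{-g}\}$, so that $\theta=\infty$. By the central limit theorem, a source window lies in $\mathcal W$ with probability $\Phi(\beta)+o(1)$. Hence $\mathbb E\xi_J\ge\Phi(\beta)-\Pi-o(1)$. Also $h(V_J)\le H_{V_J}(X)$, which tends to $H$ in mean. The rate is therefore at least $H\,\mathbb E\xi_J-o(1)$.

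For achievability, the central limit theorem gives $q_n\to\Phi(\beta)$. By Lemma 4, an independent i.i.d. output achieves $\Pi=\Phi(\beta)$ at rate zero. By time-sharing, it suffices to convey $\hat P^{k,1}_{X^n}$ exactly, with probability $1-o(1)$, at any rate above $H\Phi(\beta)$. The decoder then outputs any sequence with this window distribution.

There are at most $n/k^2$ common strings, and $\log n=O(k)$, so their counts take $o(n)$ bits. To convey the other counts, group the windows into runs of $\ell=\lceil k^{3/4}\rceil$ consecutive windows. Each run spans a segment of length $k+\ell-1$. The last incomplete run is sent verbatim. *Mark* a run if it contains a window that is not common. It remains to send the multiset of marked segments.

By Kolmogorov's maximal inequality, the log-probabilities of the windows within a run differ by $o(\sqrt k)$ in probability. So a run is marked with probability $\Phi(\beta)+o(1)$. Runs with disjoint segments are independent. By Chebyshev's inequality, at most $B=\lceil(\Phi(\beta)+\epsilon)n/\ell\rceil$ runs are marked, with probability $1-o(1)$.

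The event that a segment $w$ has $P(w)<2^{-(k+\ell)H-k^{2/3}}$ has probability $O(k^{-1/3})$. Such segments have expected total length $O(nk^{-1/12})$, so the marked ones can be sent verbatim in $o(n)$ bits, with probability $1-o(1)$. All other segments lie in a fixed set of size
$$\Gamma\le2^{(k+\ell)H+k^{2/3}}=n2^{\ell H+o(\ell)}.$$
The number of multisets of at most $B$ elements of this set is
$$\binom{\Gamma+B}{B}\le\big(e(1+\Gamma/B)\big)^B\le2^{n(\Phi(\beta)+\epsilon)H+o(n)}.$$
Since $\epsilon>0$ is arbitrary, the theorem follows. ∎

## VII. Conclusion

We extended the empirical perceptual constraint from letters to windows of growing length. For noncritical windows, copying, rearrangement, and quantization attain the rate-distortion-perception function when the windows are sliding or disjoint, and for every stride when there is no side information. Common randomness does not help in these cases.

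Two questions remain open. For partially overlapping windows with correlated side information and $0<\tau<H(X|Z)$, we have only the bounds $\underline R_\tau\le R^{(w)}\le\overline R_\tau$. Inside the critical zone, we have treated only sliding windows of a nonuniform source, without side information or a distortion constraint.
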